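# Speed Limits for Causal Models of Growing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bravo-Hermsdorff, Gunderson and Sadeghi found 96 deletion-invariant causal structures for a network growing to $n$ nodes. They observed that some can be sampled in $2w$ rounds by $w$ workers, each evaluating $(n/w)^2$ dyads per round. We determine how far this can be improved when the structural equations are black boxes and polynomially many workers are available. For $w\to\infty$ with $w=o(\sqrt{n/\log n})$, the optimal number of rounds is $1$ for 4 structures, and asymptotically $w/\sqrt2$ for 14, $\sqrt2\,w$ for 20, and $w^2/2$ for the remaining 58. A single worker already achieves the last figure. The lower bounds allow recomputation, guessing and approximate sampling. For the 14 nontrivial parallelizable structures that are transitively closed, we also find the sharp gain from a cap on the edge probabilities. For hyperedges of size $k$, the longest causal chain has an integer growth exponent when $k\le3$. Exponent $3/2$ occurs at $k=4$, and every rational exponent $\ge1$ occurs for some $k$.

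## 1 Causality and Parallelism

A causal DAG is also a recipe for simulation, and variables that do not influence each other can be generated at the same time. This matters for networks, where $n$ nodes give $\binom n2$ variables.

Bravo-Hermsdorff, Gunderson and Sadeghi [2025], henceforth BGS, classified the causal DAGs on pairs of nodes that have finite ancestral sets and are unchanged by deleting a node. There are 96. Of these, 21 are transitively closed, which is their criterion for invariance under marginalization. One attraction of the framework is distributed evaluation. When all influences come from one "quadrant" of earlier pairs, the network can be generated in blocks, and BGS describe a schedule with $w$ workers and $2w$ rounds.

This raises three questions. Can the schedule be beaten? Can any of the other structures be parallelized? And does the picture survive the extension to hypergraphs that BGS mention? We answer them for samplers that know the causal structure and learn about the structural equations only by calling them.

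**Outline.** Section 2 defines the models and samplers. Section 3 gives the optimal number of rounds, first for arbitrary mechanisms and then for sparse ones. Section 4 treats hypergraphs, and Section 5 discusses the scope of the bounds. The proofs are in the appendices.

## 2 The Setting

### 2.1 The Meta-DAGs

A ***dyad*** is a pair $(i,j)$ with $1\le i<j\le n$. It lies in *row* $i$ and *column* $j$. Each of the seven arrow types of BGS gives $(i,j)$ a set of parents:

| Type | Parents of $(i,j)$ |
|---|---|
| Hub | $(i,c)$ with $i<c<j$ |
| Path | $(a,i)$ with $a<i$ |
| Old | $(a,j)$ with $a<i$ |
| New | $(a,j)$ with $i<a<j$ |
| Far | $(a,c)$ with $a<c<i$ |
| Mid | $(a,c)$ with $a<i<c<j$ |
| Near | $(a,c)$ with $i<a<c<j$ |

The 96 ***meta-DAGs*** are the sets $T$ of types that do not contain both Old and New. We call $T$ ***closed*** if its arrow relation is transitive. Two closed meta-DAGs order the dyads totally, and we call them *complete*.

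The two quadrants correspond to the *top-down* sets $T\subseteq\{\text{Hub, Path, Old, Far, Mid}\}$ and the *bottom-up* sets $T\subseteq\{\text{Hub, New, Near}\}$.

A ***mechanism*** $f$ assigns a function $f_v:\{0,1\}^{\mathrm{pa}(v)}\to[0,1]$ to each dyad $v$. It defines a distribution $P_f$ on networks through
$$x_v=\mathbf 1\{U_v<f_v(x_{\mathrm{pa}(v)})\},\tag{1}$$
where the $U_v$ are independent and uniform on $[0,1)$.

### 2.2 The Samplers

A ***call*** $(v,z)$ returns $f_v(z)$. The input $z$ is arbitrary and may contain guesses.

A ***sampler*** has $W$ workers with shared randomness and unlimited computation and memory. In each ***round***, every worker makes up to $q$ calls, one after another, and then broadcasts the results. A call may depend on its ***view***, which consists of all calls and answers from earlier rounds and the worker's own earlier ones in this round. After the last round the sampler outputs a network. For every $f$, the output must be within total variation distance $1/2$ of $P_f$.

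Let $R_T$ be the least number of rounds of such a sampler. Throughout, $W$ is bounded by a fixed polynomial in $n$. The block schedule of BGS has $W=w$ and $q=(n/w)^2$.

## 3 How Many Rounds Are Needed?

### 3.1 Scheduling and Guessing

Trade-offs between work and synchronization are classical for grid-like computations [Papadimitriou and Ullman, 1987; Papadimitriou and Yannakakis, 1990; Solomonik et al., 2016]. From that literature we take the ideas of counting unfinished ancestors and of saving rounds by recomputation. Those results concern schedules that evaluate a vertex only after its parents, which a sampler need not do.

For a total order, Anari, Gao and Rubinstein [2024] note that guessing saves only logarithmic factors. Their faster sampler, and that of Anari et al. [2025], use a stronger oracle that conditions on arbitrary sets of variables. We control guessing with random functions, as in cryptographic pebbling arguments [Alwen and Serbinenko, 2015]. Because our variables are single bits, each call can skip a few parents, and we must show that these savings do not compound.

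### 3.2 Four Speeds for 96 Models

**Theorem 1** (*Optimal number of rounds*). Let $q=\lceil(n/w)^2\rceil$, where $w\to\infty$ and $w=o(\sqrt{n/\log n})$, and let $n\le W\le n^{O(1)}$. Then $R_T$ is as follows.

| Group | Meta-DAGs | Number | $R_T$ |
|---|---|---|---|
| Trivial | $\emptyset$, {Hub}, {Old}, {New} | 4 | $1$ |
| Mid | top-down, with Mid or with both Hub and Old | 20 | $(1+o(1))\sqrt2\,w$ |
| Far | other top-down sets with Far or Path | 9 | $(1+o(1))\,w/\sqrt2$ |
| Near | bottom-up, with Near or with both Hub and New | 5 | $(1+o(1))\,w/\sqrt2$ |
| Serial | neither top-down nor bottom-up | 58 | $(1+o(1))\,w^2/2$ |

The upper bounds are attained by exact samplers. In the Mid, Far and Near groups they need only $W/w\to\infty$, and in the serial group one worker suffices.

BGS illustrate their schedule with Hub + Path + Old, which lies in the Mid group. With more workers, their constant $2$ can therefore be lowered to $\sqrt2$, and no further. The structure Hub + Path of their distributed affine preferential attachment (DAPA) model lies in the Far group and is twice as fast.

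The last row shows that their list of parallelizable structures is complete in this regime. Outside the two quadrants, polynomially many workers are asymptotically no faster than one. Two arrow types, such as Near + Path, are enough to cause this.

### 3.3 And a Discount for Sparse Networks

In a sparse network, "no edge" is usually a correct guess. Let $R_T(p)$ be the least number of rounds when the sampler need only handle mechanisms with all $f_v\le p$, for a known $p=p(n)\in(0,1]$.

**Theorem 2** (*Optimal number of rounds for sparse mechanisms*). Suppose $q/\log n\to\infty$, $q=o(pn^2)$ and $n\le W\le n^{O(1)}$. Then
$$R_T(p)\sim\begin{cases}n\sqrt{p/(2q)}&\text{for the 10 closed meta-DAGs in the Far and Near groups,}\\ n\sqrt{2p/q}&\text{for the 4 closed meta-DAGs in the Mid group,}\\ pn^2/(2q)&\text{for the 2 complete meta-DAGs.}\end{cases}$$

For example, take $p=d/n$ with $d$ fixed. The first 14 structures then need $\Theta(\sqrt{n/q})$ rounds, while the complete ones need $\Theta(n/q)$.

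## 4 Beyond Dyads

A ***$k$-ad*** is a tuple of nodes $x=(x_1<\dots<x_k)$. The ***type*** of an arrow $x\to y$ records how each $x_i$ compares with each $y_j$. An *invariant meta-DAG* is a set $T$ of types that creates no directed cycle and has $x_k\le y_k$ in every type, so that ancestral sets are finite. There are 7 available types for $k=2$ and, as BGS note, 37 for $k=3$.

The ***depth*** $\Delta_T(n)$ is the largest number of $k$-ads on a directed path using nodes in $[n]$. If $\Delta_T(n)=\Theta(n^\alpha)$, we call $\alpha$ the *depth exponent*.

**Theorem 3** (*Depth exponents of invariant meta-DAGs*).

1. For $k\le3$, every invariant meta-DAG has an integer depth exponent.
2. For $k=4$, some closed invariant meta-DAG has depth exponent $3/2$.
3. Every rational $\alpha\ge1$ is the depth exponent of a closed invariant meta-DAG for some $k$.
4. For each $k$, closed invariant meta-DAGs realize at least $2^{\lfloor k/22\rfloor}$ distinct exponents.

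Moreover, if $T$ is closed with exponent $\alpha\ge1$, $q=1$ and $n^k\le W\le n^{O(1)}$, then $R_T$ is both $O(n^\alpha)$ and $\Omega(n^\alpha/\log n)$.

The closest earlier result comes from program analysis. Colcombet, Daviaud and Zuleger [2014] showed that the longest runs of terminating size-change systems have rational exponents, which need not be integers. Their variables may pass one another, whereas the coordinates of a $k$-ad stay sorted, so their examples do not transfer directly.

Our construction realizes the fractional cover number of any set system as a depth exponent. The upper bound adapts the inductive proof by Ngo, Ré and Rudra [2013] of the inequality of Atserias, Grohe and Marx [2013]. That small sets can give cover numbers with large denominators goes back to Chung et al. [1988].

## 5 Discussion

**Particular equations can be much easier.** Theorem 1 measures the parallelism guaranteed by the causal structure alone, which is all that the block schedule uses. It does not say that DAPA itself is hard. In DAPA,
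$$f_{(i,j)}=\frac{\alpha+\theta_{\rm in}d_i^{\rm in}+\theta_{\rm out}d_i^{\rm out}}{j-2+\alpha+\beta},$$
where the two degrees count the edges among the Hub and Path parents. Equivalently, the dyad selects the constant $1$ with weight $\alpha$, the constant $0$ with weight $\beta$, or one of its $j-2$ parents with weight $1$ each. It copies a selected parent with the corresponding probability $\theta$, and otherwise takes the value $0$.

If both $\theta$'s are below $1$, a worker with shared randomness resolves any dyad by following $O(1)$ selections in expectation, without communication. Sanders and Schulz [2016] used this idea for the Barabási–Albert model.

**What remains open.** For Hub + Path + Old with exactly $w$ workers, the best constant lies between $\sqrt2$ and $2$, and we have not determined it. Theorem 2 makes no claim about meta-DAGs that are not closed.

## Appendix A. Proof of Theorem 1 (*Optimal number of rounds*)

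There are 32 top-down sets and 8 bottom-up sets, with two in common, so 58 sets are serial. The Mid group has $16+4$ members, the Far group $3\cdot3$, and the Near group $4+1$.

### A.1 Guessing gains little

This subsection applies to any DAG with polynomially many vertices. We may assume that $q$ and the number of rounds are at most the number of vertices. The total number $N$ of calls is then polynomial in $n$. Put
$$b=\lceil\log_2(8(N+1))\rceil=O(\log n).$$
Call a set $S$ of vertices ***nearly ancestral*** if each of its members has fewer than $b$ parents outside $S$.

**Lemma 1.** Let $A_0,\dots,A_L$ be sets of vertices with $|A_{L-1}|\ge b$. Suppose that, for $1\le r\le L$, every nearly ancestral set meeting $A_r$ contains more than $q$ members of $A_{r-1}$. Then every sampler needs at least $L$ rounds.

*Proof.* Let all table entries $f_v(z)$ be independent fair bits. Then $P_f$ is a point mass at some $x$. Fix the sampler's randomness. Treat the output as one more call, at a new vertex whose parents are all the others, with the whole transcript as its view. A call $(v,z)$ is *true* if $z=x_{\mathrm{pa}(v)}$. It is *lucky* if it is true and at least $b$ parents of $v$ have no true call in its view.

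Consider one call and condition on its view. This fixes $(v,z)$ and leaves the unseen table entries independent and fair. Now compute $x$ in topological order. Whenever we reach a parent $u$ of $v$ whose true entry is unseen, $x_u$ is a fresh fair bit. A lucky call needs $x_u=z_u$ for the first $b$ such parents, so it has probability at most $2^{-b}$. With probability at least $7/8$, therefore, no call is lucky. Assume this.

Take one worker and one round. Let $S$ consist of the vertices truly called in earlier rounds or by this worker in this round. The view of each such call consists only of calls from earlier rounds and calls by this worker. So $S$ is nearly ancestral.

We claim that no member of $A_r$ is truly called in the first $r$ rounds. This is vacuous for $r=0$. If it first fails at $r$, the set $S$ of the offending worker and round contains more than $q$ members of $A_{r-1}$. None was truly called in an earlier round, so the worker exceeded its budget. This proves the claim.

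With fewer than $L$ rounds, no member of $A_{L-1}$ is truly called. Since the output is not lucky, it differs from $x$. Averaging over the sampler's randomness, there is an $f$ for which the output equals $x$ with probability at most $1/8$. ∎

### A.2 Skipped parents do not compound

For each nontrivial group, define the ***cone*** of $v=(i,j)$ as the set of dyads $(a,c)$ satisfying:

| Far | Near | Mid | Serial |
|---|---|---|---|
| $c<i$ | $i<a<c<j$ | $a<i$ and $c<j$ | $c<j$ |

**Lemma 2.** Let $S$ be nearly ancestral for $T$, and let $v=(i,j)\in S$. Then $S$ contains all but $O(bn)$ dyads of:

1. the Far cone of $v$, if $T$ contains Far or Path;
2. the Near cone, if $T$ contains Near, or both Hub and New;
3. the Mid cone, if $j-i\ge2$ and $T$ contains Mid, or both Hub and Old;
4. the serial cone, if $j-i\ge2$ and $T$ is serial.

*Proof.* (1) With Far, the cone consists of parents. With Path, $S$ contains all but $b$ of the dyads $(c,i)$. For each one it contains, it contains all but $b$ dyads of column $c$. The total loss is at most $2bn$.

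(2) With Near, the cone consists of parents. Otherwise argue as for Path, passing from $v$ to its New parents $(a,j)$ and then to their Hub parents.

(3) With Hub and Old, pass in the same way to the Old parents and then to their Hub parents.

With Mid, the dyads of the cone with $c>i$ are parents of $v$. So are the dyads $(a',i+1)$ with $a'<i$, and fewer than $b$ of these lie outside $S$. If $c\le i$ and $c-a>b$, there are at least $b$ choices of $a'$ with $a<a'<c$. So $(a,c)$ is a Mid parent of some member of $S$ in column $i+1$. Those members together have at most $bn$ parents outside $S$, and at most $bn$ dyads have $c-a\le b$.

(4) A serial set contains Near or New. It also contains one of Old, Path, Far and Mid.

Suppose it contains Path, Far or Mid. We find $(i',j')\in S$ with $j'-i'\ge2$ and $i'\ge j-b-2$. If $j-i\le b+2$, take $v$. Otherwise consider the $b$ values $j-b-2\le i'\le j-3$. The dyads $(i',j-1)$ are parents of $v$ if Near is present, and the dyads $(i',j)$ are parents if New is present. Either way, one of them lies in $S$. Apply (1) or (3) to it. Its cone omits at most $(b+2)n$ dyads of the serial cone of $v$.

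In the remaining case $T$ contains Old, hence not New, hence Near. Either $v$ or one of its Old parents is a dyad $(a,j)\in S$ with $a\le b$. Apply (2) to that dyad, whose Near cone omits at most $bn$ dyads of the serial cone. ∎

### A.3 Ladders

A ***ladder*** of width $s$ and length $L$ is a sequence of nonempty sets $A_0,\dots,A_L$, called rungs, such that for $r\ge1$ the cone of each $v\in A_r$ contains at least $s$ members of $A_{r-1}$.

**Lemma 3.** Let $s\to\infty$ with $s=o(n^2)$. There are ladders of width $s$ and length at least $1-o(1)$ times:

- $n/\sqrt{2s}$, for Far cones and for Near cones;
- $n\sqrt{2/s}$, for Mid cones;
- $n^2/(2(s+n))$, for serial cones.

The last two use only dyads with $j-i\ge2$.

*Proof.* *Far and Near.* Let $m\sim\sqrt{2s}$ be least with $\binom m2\ge s$, and let $L=\lfloor(n-2)/m\rfloor$. For Far cones take $A_r=\{i>rm\}$. The cone of a member of $A_r$ contains all dyads with $(r-1)m<a<c\le rm$. For Near cones take $A_r=\{j-i>rm\}$. A member of $A_r$ has at least $rm$ consecutive interior nodes, and at least $\binom m2$ pairs of them are more than $(r-1)m$ apart.

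*Serial.* List the dyads with $j-i\ge2$ column by column. Alternately take $s$ of them as a rung and skip $n$. Each rung then lies in strictly later columns than the preceding one.

*Mid.* Fix an integer $K\ge2$, and set $h=\sqrt{s/2}\,/(1-1/K)$ and $D=\lceil K^2h\rceil$. Consider the squares
$$Q_g=\{(gD+x,\ (g+2)D+y):1\le x,y\le D\},\qquad 0\le g\le\lfloor n/D\rfloor-3.$$
The cone of every dyad in $Q_{g+1}$ contains all of $Q_g$. Within a square, let $B_t=\{xy\ge t^2h^2\}$.

Take $t\ge K$ and $(x,y)\in B_{t+1}$, and put $\eta=(2t+1)/(t+1)^2$. Consider the real triangle
$$\{(x(1-\lambda),\,y(1-\mu)):\lambda,\mu\ge0,\ \lambda+\mu\le\eta\}.$$
On it, the product of the coordinates is at least $xy(1-\eta)\ge t^2h^2$. Its area is
$$\frac{xy\,\eta^2}{2}\ \ge\ 2h^2\Big(1-\frac1{2t+2}\Big)^2.$$
Rounding coordinates up shows that $B_t$ has at least this many points in $[1,x]\times[1,y]$. At most $2D$ of them share a coordinate with $(x,y)$. For large $s$, the cone of $(x,y)$ therefore contains at least
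$$2h^2\big(1-\tfrac1{2K}\big)^2-2D\ \ge\ s$$
members of $B_t$. In particular $|B_{K^2-1}|\ge s$, because $(D,D)\in B_{K^2}$.

Concatenate the rungs $B_K,\dots,B_{K^2-1}$ of successive squares. This gives a ladder with
$$(K^2-K)(\lfloor n/D\rfloor-2)=\big((1-1/K)^2-o(1)\big)\,n\sqrt{2/s}$$
rungs. Since $K$ is arbitrary, the claim follows. ∎

By Lemma 2, a ladder of a suitable width $s=q+O(bn)$ satisfies the hypotheses of Lemma 1. The assumption on $w$ gives $bn=o(q)$, so $s\sim(n/w)^2$. Lemma 3 now yields the four nontrivial lower bounds in Theorem 1.

### A.4 Matching schedules

Share the variables $U_v$ of (1), so that workers who evaluate the same dyad agree. In the trivial group the rows, or the columns, are independent and have fewer than $q$ dyads each. One round is thus sufficient, and it is clearly necessary. In the serial group one worker needs $\lceil\binom n2/q\rceil$ rounds. The other groups use the following lemma.

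**Lemma 4.** For integers $m,\ell\ge1$, there is a fixed schedule in which each of $\lceil n/\ell\rceil$ workers evaluates at most $\binom m2+2\ell m$ dyads per round. It takes at most $\lceil2n/m\rceil$ rounds in the Mid group and $\lceil n/m\rceil$ in the Far and Near groups.

*Proof.* We specify the ancestral set $K_r$ of dyads known after round $r$, and call the members of $K_r\setminus K_{r-1}$ *fresh*. Each worker owns up to $\ell$ consecutive rows, except in the last case below. It evaluates its own fresh dyads and all their fresh ancestors, in topological order.

*Mid group.* Take $K_r=\{i+j\le rm\}$. Each row has at most $m$ fresh dyads. An ancestor $(a,c)$ of $(i,j)$ has $a\le i$ and $c\le j$. An ancestor lying $d\ge1$ rows before the worker's first row thus has $a+c\le rm-d$. That row contributes at most $\max(m-d,0)$ fresh dyads, and these numbers sum to at most $\binom m2$.

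*Near group.* Take $K_r=\{j-i\le rm\}$. Ancestors have $a\ge i$ and $c\le j$, and the same count applies to the rows after the worker's last row.

*Far group without Old.* Take $K_r=\{i\le rm,\ j\le(r+1)m\}$. Each row has at most $2m$ fresh dyads. An ancestor outside the worker's rows has both nodes in $[rm]$, and at most $\binom m2$ such dyads are fresh.

*Far group with Old.* Here Hub is absent. Take $K_r=\{i\le rm\}$ and give each worker $\ell$ columns. Each column has at most $m$ fresh dyads, and all other ancestors again have both nodes in $[rm]$. ∎

If $W/w\to\infty$, then $\ell=\lceil n/W\rceil$ is $o(\sqrt q)$. The largest $m$ with $\binom m2+2\ell m\le q$ satisfies $m\sim\sqrt{2q}$. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2 (*Sparse mechanisms*)

Fix $0<\varepsilon<1/3$. We prove each bound up to a factor that tends to $1$ as $\varepsilon\to0$.

### B.1 The upper bound

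A dyad with $U_v\ge p$ equals $0$ and needs no call. Apply Lemma 4 with $\ell=1$ and a budget of $\lfloor(1-\varepsilon)q/p\rfloor$ dyads per worker and round. For a complete meta-DAG, use a single worker with this budget. By the Chernoff bound, a given worker needs more than $q$ calls in a given round with probability $e^{-\Omega_\varepsilon(q)}=n^{-\omega(1)}$. Output anything if this ever happens. The total variation error is $o(1)$.

### B.2 The lower bound

In the closed meta-DAGs at issue, cones consist of parents. By the list in BGS, those in the Far group contain Far, those in the Near group contain Near, and those in the Mid group contain Mid, Path and Far.

Take the ladder $A_0,\dots,A_L$ of Lemma 3 with width $s=\lceil(1+3\varepsilon)q/p\rceil$. For a complete meta-DAG, let the cone be the parent set, and cut the total order into rungs of size $s$. It suffices to show that $L$ rounds are needed.

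Set $f_v(z)=pH_v(z)$, where the $H_v(z)$ are independent Bernoulli$(1-\varepsilon)$ variables. Now choose $b=O_\varepsilon(\log n)$ so that $(N+1)(1-\varepsilon)^b=o(1)$. Call a network $x$:

- *admissible* if $H_v(x_{\mathrm{pa}(v)})=1$ for every edge $v$ of $x$;
- *typical* if, for all $r\ge1$ and $v\in A_r$, more than $q+b$ edges of $x$ lie in both $A_{r-1}$ and the cone of $v$.

A sample from $P_f$ is always admissible. Generating it reads each table $H_v$ once, so after averaging over $H$ its dyads are independent Bernoulli$(p(1-\varepsilon))$ variables. Each count in the definition of typical has mean at least $(1+\varepsilon)q$, and $b=o(q)$. By the Chernoff and union bounds, the sample is typical with probability $1-o(1)$.

Now consider a sampler with fewer than $L$ rounds, and again treat its output as a final call. By transitivity, a call $(v,z)$ specifies a table entry $(u,z_{\mathrm{pa}(u)})$ for every parent $u$ with $z_u=1$. Call it *lucky* if at least $b$ of these entries are absent from its view and all the absent ones have $H=1$. Given the view, this has probability at most $(1-\varepsilon)^b$. So with probability $1-o(1)$ no call is lucky.

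Suppose that no call is lucky and that the output $x$ is admissible and typical. Say that a call is *true* if its input agrees with this $x$. By admissibility, every entry specified by a true call has $H=1$. Hence fewer than $b$ of the edges among its parents lack a true call in its view.

It follows by induction that no edge in $A_r$ is truly called in the first $r$ rounds. Otherwise, by typicality, the caller would have truly called more than $q$ edges of $A_{r-1}$ within one round. So $A_{L-1}$ contains more than $b$ edges that were never truly called. This makes the output lucky, a contradiction.

On average over $H$, the event "admissible and typical" thus has probability $1-o(1)$ under $P_f$ and $o(1)$ under the sampler. For some $H$, the total variation distance is $1-o(1)$. ∎

## Appendix C. Proof of Theorem 3 (*Depth exponents*)

### C.1 From depth to rounds

With one worker per $k$-ad, $\Delta_T(n)$ rounds suffice. Conversely, if $T$ is closed, cut a longest path into consecutive sets of size $b+1$. Every member of one set is a parent of every member of the next. Lemma 1 with $q=1$ gives $R_T\ge\lfloor\Delta_T(n)/(b+1)\rfloor-1$.

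### C.2 Integer exponents for $k\le3$

We allow rational nodes, since a path using at most $n$ distinct nodes can be relabeled into $[n]$. Over the rationals, every type can be applied to every $k$-ad, forwards or backwards. In particular, a nonempty $T$ has depth $\Omega(n)$. The empty set has exponent $0$.

Call a coordinate *reversible* if one type in $T$ raises it and another lowers it. The next lemma does not require $x_k\le y_k$.

**Lemma 5.** Let $T$ be nonempty and acyclic, with reversible coordinates exactly $1,\dots,j$. Then $j<k$. If $j=0$, the exponent is $1$. Otherwise, let $T_0$ consist of the types in $T$ that fix all coordinates above $j$, viewed as types on $j$-ads. If $T_0$ has exponent $\alpha$, then $T$ has exponent $\alpha+1$.

*Proof.* Along a path in $[n]$, the coordinates above $j$ change at most $kn$ times. Between changes the path follows $T_0$. This gives the upper bound and settles $j=0$.

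Let $j\ge1$. Take a longest $T_0$-path on $n$ nodes and attach fixed upper coordinates. Append $j$ steps that raise coordinates $j,j-1,\dots,1$ in turn. Prepend $j$ steps that, read backwards, do the same. These steps may also move other coordinates. The resulting *segment* uses $M=n+O(1)$ nodes.

Mark as *low* the first $j$ entries of each $k$-ad on the central path. Moving outwards, mark an entry as low if it is at most some low entry of its inner neighbor. Low entries form an initial part of each $k$-ad. After the step that raises coordinate $i$, only coordinates below $i$ can be low. So the two end $k$-ads have no low entries. Also, within any two consecutive $k$-ads, every low entry is smaller than every entry that is not low.

Join $n$ order-isomorphic copies of the segment end to end. Replace each low entry by its rank among the nodes of its own segment. Replace each remaining entry by $M$ plus its rank among the values of all remaining entries. This preserves every comparison within two consecutive $k$-ads, and hence every arrow. The remaining entries take $O(1)$ values per segment, so
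$$\Delta_T(Cn)\ge n\,\Delta_{T_0}(n)$$
for a constant $C$. This is the lower bound. If $j=k$, then $T_0=T$, and iterating the inequality contradicts $\Delta_T(n)\le n^k$. ∎

For $k\le2$, the reversible coordinates form an initial interval, after reversing the order of the nodes if necessary. By Lemma 5, every acyclic set of types then has an integer exponent. For an invariant meta-DAG on triads, coordinate 3 is not reversible. So the lemma covers every case except the one in which only coordinate 2 is reversible.

In that case, if no type changes $x_2$ alone, every step changes $x_1$ or $x_3$, and the exponent is $1$. Otherwise let $\sigma\in T$ change $x_2$ alone. It is the only such type in $T$, because the other is its inverse. Hence $\Delta_T(n)=O(n^2)$. Call a type in $T$ *opposing* if it moves $x_2$ in the direction opposite to $\sigma$.

*Suppose every opposing type has $y_1\ge x_3$.* Then $x_1$ and $x_3$ never decrease. Cut a path at its opposing steps. Each piece is monotone in all three coordinates and stays in the interval from its first $x_1$ to its last $x_3$. Its length is at most a constant times the length of that interval. The intervals have disjoint interiors, so the exponent is $1$.

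*Suppose some opposing type $\tau$ has $y_1<x_3$.* If $\sigma$ lowers $x_2$, then $\tau$ satisfies $\max(x_2,y_1)<\min(x_3,y_2)$. From any triad with $x_2<0<x_3$, we can therefore apply $\tau$ so that $y_1<0<y_2$. A step of type $\sigma$ then carries the middle node back across $0$.

If instead $\sigma$ raises $x_2$, then $\tau$ satisfies $\max(x_1,y_2)<\min(x_2,y_3)$, since $x_1<x_3\le y_3$. The mirror-image construction applies.

Repeating $n$ times gives a path on $O(n)$ nodes with $n$ steps of type $\sigma$, all crossing $0$. Subdivide each of these steps using the same $n$ new nodes, chosen sufficiently close to $0$. The new path has at least $n^2$ steps, so the exponent is $2$. This proves part 1.

### C.3 Exponent $3/2$ for $k=4$

Put an arrow $x\to y$ when one of the following holds:

- (i) $x_4<y_2$;
- (ii) $x_2=y_2$, $x_4<y_4$ and $x_1\le y_1$;
- (iii) $x_2=y_2$, $x_4=y_4$, $x_1<y_1$ and $x_3<y_3$.

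Coordinates 2 and 4 never decrease, and the composition of two rules satisfies the earlier of the two. The relation is irreflexive, so it is a closed invariant meta-DAG.

Cut a path at its steps of kind (i). Let $m_g$ count the nodes from $x_2$ to the last $x_4$ of piece $g$. These intervals are disjoint, so $\sum_g m_g\le n$. Within a piece, $(x_4,x_3)$ increases lexicographically and $x_1+x_4$ increases strictly. The piece therefore has at most $\min(m_g^2,2n)\le m_g\sqrt{2n}$ members. Summing gives $\Delta_T(n)\le\sqrt2\,n^{3/2}$.

Conversely, let $m=\lfloor\sqrt n/2\rfloor$. Reserve the first $m^2$ nodes for $x_1$, followed by $m$ windows of $2m+1$ nodes each. In each window in turn, hold $x_2$ at the first node. Run $(x_4,x_3)$ lexicographically through the last $m$ nodes times the middle $m$ nodes, while $x_1$ runs through $1,\dots,m^2$. This path has $m^3$ members, which proves part 2.

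### C.4 Every fractional cover number is an exponent

Let $\mathcal H$ be a family of nonempty sets with union $[d]$. By linear programming duality, its fractional cover number is
$$\rho(\mathcal H)=\min_{\lambda\ge0}\Big\{\sum_S\lambda_S:\sum_{S\ni\ell}\lambda_S\ge1\ \ \forall\ell\Big\}=\max_{\mu\ge0}\Big\{\sum_\ell\mu_\ell:\sum_{\ell\in S}\mu_\ell\le1\ \ \forall S\Big\}.$$

**Lemma 6.** For every $k\ge\sum_{S\in\mathcal H}(2|S|-1)$, some closed invariant meta-DAG on $k$-ads has exponent $\rho(\mathcal H)$.

*Proof.* Extra leading coordinates can be ignored by the arrow relation, so assume equality. Divide the coordinates into consecutive groups, one of size $2|S|-1$ for each $S$. Put last a group whose set contains $1$. Pairing the coordinates of a group from the outside in gives $|S|$ nested intervals, the innermost being a point. Label them $I_{S,\ell}$ for $\ell\in S$, with smaller $\ell$ further out. Call $\ell$ the *level*.

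Put $x\to y$ if there is a level $\ell$ such that:

- all intervals of smaller level agree in $x$ and $y$;
- for every $S\ni\ell$, the interval $I_{S,\ell}(x)$ lies strictly to the left of $I_{S,\ell}(y)$.

This relation depends only on comparisons, and it is irreflexive and transitive. The last coordinate is the right end of a level-1 interval, so it never decreases.

*Lower bound.* Take an optimal $\mu$, and let $m_\ell=\lfloor(n/k)^{\mu_\ell}\rfloor$. For $S=\{\ell_1<\ell_2<\cdots\}$, lay out $m_{\ell_1}$ disjoint intervals, then $m_{\ell_2}$ disjoint intervals inside each, and so on, ending with points. Since $\prod_{\ell\in S}m_\ell\le n/k$, this uses at most $(2|S|-1)n/k$ nodes. So the layouts fit side by side in $[n]$.

Each vector in $\prod_\ell[m_\ell]$ selects a nested sequence from every layout, and hence a $k$-ad. In lexicographic order these $k$-ads form a path of length $\Omega(n^{\rho(\mathcal H)})$.

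*Upper bound.* Take an optimal $\lambda$. We prove the following by downward induction on $\ell$. Suppose that along a path all intervals of level below $\ell$ are constant. Suppose also that, for each $S$, its intervals of level at least $\ell$ stay within a range of $n_S\ge1$ nodes. Then the path has at most $\prod_Sn_S^{\lambda_S}$ members.

For $\ell=d+1$ the path has one member. For $\ell\le d$, cut the path at its level-$\ell$ steps. For $S\ni\ell$, let the interval $I_{S,\ell}$ of piece $g$ contain $t_{S,g}n_S$ nodes. These intervals are disjoint, so $\sum_gt_{S,g}\le1$. Put $\Lambda=\sum_{S\ni\ell}\lambda_S\ge1$. By induction and the weighted AM–GM inequality, the length of the path divided by $\prod_Sn_S^{\lambda_S}$ is at most
$$\sum_g\prod_{S\ni\ell}t_{S,g}^{\lambda_S}\ \le\ \sum_g\prod_{S\ni\ell}t_{S,g}^{\lambda_S/\Lambda}\ \le\ \sum_g\sum_{S\ni\ell}\frac{\lambda_S}{\Lambda}\,t_{S,g}\ \le\ 1.$$
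Taking $\ell=1$ and all $n_S=n$ completes the proof. ∎

For $1\le t\le d$, the family of all $t$-subsets of $[d]$ has cover number $d/t$, as uniform weights in both programs show. This proves part 3.

### C.5 Exponentially many exponents

Let $m=\lfloor k/22\rfloor$, which we may assume is positive, and choose $e_1,\dots,e_m\in\{1,2\}$. For each $t\le m$, take points $a_t$ and $a'_t$ and a set $C_t$ of $e_t$ further points. Let $\mathcal H$ consist of:

- the pair $\{a_1,a'_1\}$;
- the pairs $\{c,a_t\}$ and $\{c,a'_t\}$, for $c\in C_t$ and $t\le m$;
- the triples $\{c,a_{t+1},a'_{t+1}\}$, for $c\in C_t$ and $t<m$.

Then $\sum_S(2|S|-1)\le3+12m+10(m-1)\le k$.

Give $a_t$ and $a'_t$ weight $2^{-t}$, and each point of $C_t$ weight $1-2^{-t}$. Every set then has total weight exactly $1$.

For the cover, put $\lambda_{m+1}=0$ and $\lambda_t=1-(e_t-\lambda_{t+1})/2$, so that $\lambda_t\in[0,1]$. Give $\{a_1,a'_1\}$ weight $\lambda_1$, each pair meeting $C_t$ weight $(1-\lambda_t)/e_t$, and each triple meeting $C_t$ weight $\lambda_{t+1}/e_t$. Every point is then covered with weight exactly $1$.

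By complementary slackness both solutions are optimal, so
$$\rho(\mathcal H)=\sum_{t=1}^me_t+\sum_{t=1}^m(2-e_t)\,2^{-t}.$$
The binary digits of the fractional part determine $e_1,\dots,e_m$. Lemma 6 therefore gives $2^m$ distinct exponents, which proves part 4. ∎
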